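\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Hardness Beyond the Factor Two for Scheduling Divisible Coflows in Heterogeneous Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heterogeneous parallel network consists of $m$ network cores with speeds $s_1\ge\dots\ge s_m$ and total speed $S$. In divisible coflow scheduling, each flow is assigned to one core and may be preempted at any time, and the objective is the total weighted completion time. The known inapproximability factor is $2-\epsilon$, which is tight for a single core. This paper shows that it is tight for no other network, unless $P=NP$. For every fixed network with $m\ge2$ and rational speeds, there is a $\delta>0$ such that approximation within $2+\delta$ is $NP$-hard, even with zero release times. This contradicts a claimed $(2+\epsilon)$-approximation, unless $P=NP$. Under the Unique Games Conjecture, of which a proof has recently been released, we obtain the explicit factor $2+s_1s_2/(17S^2)$, and the factor $2.03$ for two cores with speed ratio two. Under that conjecture and $P\ne NP$, the best polynomial-time approximation ratio for each fixed $m\ge2$ is therefore $2+\Theta(s_2/s_1)$.
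\end{abstract}

\section{Introduction}\label{sec:intro}
A stage of a data-parallel computation can proceed only after a whole set of flows has crossed the data center network. Such a set is called a coflow~\cite{CS12}. The classical model treats the network as one non-blocking switch, or core. A data center that has been expanded over time may instead operate several cores of different speeds side by side~\cite{Huang20}.

Chen~\cite{Chen22} studied the total weighted completion time of coflows in these heterogeneous parallel networks. A coflow is \emph{divisible} if its flows may use different cores, although each individual flow stays on one core. For divisible coflows on $m$ cores, Chen obtained an approximation ratio of $O(\log m/\log\log m)$. The lower bound recorded there is $2-\epsilon$. It comes from the single-core problem and makes no use of the assignment of flows to cores.

This paper asks whether the ratio can be improved all the way to two. With one core it can. With any number of cores it also can, if a single flow may be split among them. We show that in the model of~\cite{Chen22} it cannot, unless $P=NP$. One additional core, however slow, raises the inapproximability factor strictly above two.

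\subsection{Related Work}
Coflow scheduling contains the concurrent open shop problem. Bansal and Khot~\cite{BK10} proved that this problem is hard to approximate within $2-\epsilon$ under the Unique Games Conjecture (UGC), and Sachdeva and Saket~\cite{SS13} proved $NP$-hardness for the same factor. On a single core with unrestricted preemption, the time-stretching technique used by Im \textit{et al.}~\cite{Im19} and Chowdhury \textit{et al.}~\cite{CKP19} gives a ratio of $2+\epsilon$. The single-core model with unit packets and time slots has a further integrality constraint~\cite{RS25} and is not considered here.

For $m$ identical cores, Chen~\cite{Chen23a} obtained the ratio $5-2/m$ with zero release times and $6-2/m$ with arbitrary release times. For heterogeneous cores, Chen~\cite{Chen23b} claimed the ratios $2+\epsilon$ and $3+\epsilon$ in these two cases, and more recently gave guarantees independent of $m$ by iterative relaxation~\cite{Chen26}. The assignment of flows to identical cores has also been studied as congestion minimization in Clos networks. There, Ferreira \textit{et al.}~\cite{Fer25} proved a lower bound of $3/2$ using two flow sizes in the ratio $2:1$, a choice that our construction shares. We know of no earlier hardness factor above two for the problem of~\cite{Chen22} with divisible coflows.

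Our first reduction starts from a theorem of Guruswami and Lee~\cite{GL18} on nearly balanced hypergraph colorings. Our second reduction follows the method of Kumar \textit{et al.}~\cite{KMTV} for strict monotone constraints and uses a theorem of Mossel~\cite{Mos10}. The new ingredients are the network gadget, its schedules, and the passage from hypergraph colorings to this gadget.

\subsection{Our Contributions}
Fix $m\ge2$ cores with rational speeds $s_1\ge\dots\ge s_m>0$, and let $S=\sum_k s_k$. The number of ports and the weights are part of the input. All lower bounds hold with zero release times.
\begin{itemize}
\item There is a $\delta>0$, depending only on the speeds, such that divisible coflow scheduling is $NP$-hard to approximate within $2+\delta$ (Theorem~\ref{thm:np}). The proof does not use the UGC.
\item Under the UGC, the problem is $NP$-hard to approximate within $2+s_1s_2/(17S^2)$. For two equal cores the factor improves to $2.02$, and for two cores with $s_1=2s_2$ it improves to $2.03$ (Theorem~\ref{thm:ug}).
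\item Under the UGC and $P\ne NP$, the best polynomial-time ratio is $2+\Theta(s_2/s_1)$, where the implied constants depend only on $m$ (Corollary~\ref{cor:order}).
\end{itemize}
A proof of the UGC was released in September 2026~\cite{UGT}. We keep the hypothesis in the statements to show which results depend on it.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:gadget} constructs the gadget and bounds its makespan. Section~\ref{sec:np} proves $NP$-hardness for every network with at least two cores, and Section~\ref{sec:ug} derives the explicit factors. Section~\ref{sec:results} compares the lower bounds with upper bounds. Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and Preliminaries}\label{sec:prelim}
Write $[n]=\{1,\dots,n\}$. An instance has a set of input ports, a set of output ports and a set $\mathcal F$ of coflows. Coflow $f$ has a weight $w_f$, a release time $r_f$ and a set of flows. Flow $e$ has an input port, an output port and a size $d_e$.

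A schedule assigns each flow to one core and transmits it there, after its release, at a piecewise constant rate. On core $k$, the rates at any one port sum to at most $s_k$. One may equivalently require each port of a core to serve one flow at a time at full speed: apply the Birkhoff--von Neumann decomposition to each interval of constant rates. Let $C_e$ be the completion time of flow $e$, and let $C_f=\max_{e\in f}C_e$, with $C_f=0$ for an empty coflow. The minimum of $\sum_f w_fC_f$ is denoted by $\OPT$.

In Sections~\ref{sec:gadget}--\ref{sec:ug}, release times are zero, the speeds are fixed rationals, $m\ge2$, and we normalize $s_1=1$. Thus $S>1$.

Our instances are unions of \emph{blocks}, which are sets of flows on pairwise disjoint sets of ports. Blocks can be scheduled independently, but a coflow may have flows in many blocks. In~\cite{Chen22} a coflow is a demand matrix, so it has at most one flow per pair of ports. The following lemma lets us ignore this restriction.

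\begin{lem}\label{lem:clone}
Fix $K$ and $\epsilon>0$. An instance whose blocks have at most $K$ flows can be transformed in polynomial time into one in which each coflow has at most one flow per block, and whose optimum lies in $[(1-\epsilon)\OPT,\OPT]$.
\end{lem}
\begin{proof}
Replace each coflow $f$ by $K'\ge \max\{K,K/\epsilon\}$ clones of weight $w_f/K'$. Replace each block by one copy for every way of giving its flows to distinct clones of their coflows. Scheduling each copy like the original shows that the optimum does not increase.

Conversely, take a schedule of the new instance. Each block has a copy that uses only the $K$ earliest clones of each coflow. Schedule the original block like this copy. Then $f$ completes no later than its other $K'-K$ clones, so the new cost is at least $(1-K/K')\OPT$.
\end{proof}

\section{A Gadget with Large Makespan}\label{sec:gadget}
This section constructs a block in which a tight time limit forces many flows onto one core. The parameters are integers $L\ge3$, $M\ge mSL$ and $\ell\ge0$. Let
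\[
n=L+1,\qquad T=L+\frac1S,\qquad H=(S+1)L+4 .
\]

A \emph{coupler} of size $B\in\{1,2\}$ consists of an input port, an output port, and $M$ \emph{filler flows} between them, each of size $\sigma=(SL-B)/M$. Couplers are connected by \emph{signal flows} of integer size. A signal flow \emph{leaves} a coupler if it starts at the coupler's input port, and \emph{enters} it if it ends at the coupler's output port. Signal flows of total size $B$ leave each coupler, and signal flows of total size $B$ enter it. Both of its ports therefore have load $SL$.

The gadget $G(L,M,\ell)$ has $n$ stages and one further output port, the \emph{hub}. Stage $i\in[n]$ is built as follows.
\begin{itemize}
\item There are two couplers $P_i$ and $P'_i$ of size two.
\item Unit flows $a_i$ and $c_{i-1}$ enter $P_i$. A flow $b_i$ of size two leaves $P_i$ and enters $P'_i$. Unit flows $c_i$ and $g_i^0$ leave $P'_i$.
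\item There is a \emph{wire} of $\ell$ couplers of size one. The unit flow $g_i^{h-1}$ enters the $h$-th of these, and the unit flow $g_i^h$ leaves it. The flow $g_i^\ell$ ends at the hub.
\end{itemize}
The flows $a_i$ and $c_0$ start at private input ports, and $c_n$ ends at a private output port.

\begin{lem}\label{lem:makespan}
Every schedule of $G(L,M,\ell)$ has makespan at least $T$.
\end{lem}
\begin{proof}
Suppose that the makespan is less than $T$, and consider a coupler of size $B$. Let $x_k$, $y_k$ and $z_k$ be the volumes of its leaving, entering and filler flows on core $k$. Then $z_k+\max\{x_k,y_k\}<s_kT$. Summing over the cores gives
\[
\sum_k\max\{x_k,y_k\}<ST-(SL-B)=B+1 .
\]
The left side is an integer, and $\sum_kx_k=\sum_ky_k=B$. Hence $x_k=y_k$ for every $k$.

One side of each coupler has a single signal flow, so all signal flows of a coupler use the same core. The couplers are connected, so all signal flows of the gadget use the same core. The hub receives $n$ units on this core, which takes time at least $n>T$. This is a contradiction.
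\end{proof}

The schedules constructed later \emph{postpone} a few flows of the gadget. A postponed flow is sent at constant rate on core~1 during $[L+3,H]$. Every port has load at most $SL+1=H-(L+3)$, so this is feasible once all other flows have finished.

Suppose that the signal flows that are not postponed have been scheduled within $[0,L]$. For a coupler, let $x_k(t)$ and $y_k(t)$ be their total leaving and entering rates on core $k$. The capacity that they deny to the filler flows up to time $t$ is
\[
\lambda(t)=\sum_k\int_0^t\max\{x_k(t'),y_k(t')\}\,dt'.
\]

\begin{lem}\label{lem:fill}
The filler flows of a coupler that are not postponed can be scheduled, in any prescribed order, so that the $h$-th is complete at every time $t$ satisfying
\[
St-\lambda(t)\ge(h+m)\sigma .
\]
In particular, they all finish by time $L+3$.
\end{lem}
\begin{proof}
On core $k$, the rate $s_k-\max\{x_k(t),y_k(t)\}$ is available at both ports. Cut this capacity into consecutive slots of volume $\sigma$. Over all cores, at least $(St-\lambda(t))/\sigma-m$ slots have ended by time $t$. Give the $h$-th flow the $h$-th slot to end. The last assertion follows from $\lambda\le2B$, $m\sigma\le1$ and $3S\ge B+1$.
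\end{proof}

\section{Hardness of Divisible Coflow Scheduling}\label{sec:np}
This section extends the makespan bound to the total weighted completion time. We first derive a hard coloring problem on sequences, and then place a gadget along each sequence.

\subsection{A Coloring Problem on Sequences}
All weights in this subsection are nonnegative and sum to one. We use the following result of Guruswami and Lee, in the case of two colors.

\begin{thm}[\cite{GL18}]\label{thm:GL}
For every integer $Q\ge2$ and every $\epsilon>0$, it is $NP$-hard to distinguish the following cases for a vertex-weighted $2Q$-uniform hypergraph.
\begin{itemize}
\item Yes: some $2$-coloring gives each hyperedge at least $Q-1$ vertices of each color.
\item No: every vertex set of weight at least $\epsilon$ contains a hyperedge.
\end{itemize}
\end{thm}

In our schedules, a color will specify a core and a time interval. Neighboring stages of a gadget share a flow, so we need colorings that are balanced along a sequence but rarely change.

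\begin{lem}\label{lem:walk}
For every integer $q\ge2$ and every $\eta\in(0,1)$, there are arbitrarily large constants $n$ for which it is $NP$-hard to distinguish the following cases, given a weighted set $Z$ and a family $\mathcal P\subseteq Z^n$.
\begin{itemize}
\item Yes: there is a random coloring $\chi:Z\to[q]\cup\{*\}$ such that
\begin{enumerate}
\item[(a)] $\Pr[\chi(z)=j]\le1/q$ and $\Pr[\chi(z)=*]\le\eta$ for all $z\in Z$ and $j\in[q]$;
\item[(b)] in every outcome, each $j\in[q]$ occurs at no more than $n/q$ positions of each sequence in $\mathcal P$;
\item[(c)] in every outcome, consecutive entries of a sequence in $\mathcal P$ have the same color unless one of them has color $*$.
\end{enumerate}
\item No: every subset of $Z$ of weight at least $\eta$ contains all entries of some sequence in $\mathcal P$.
\end{itemize}
\end{lem}
\begin{proof}
Choose $r$ so that each atom of the binomial distribution $\mathrm{Bin}(r,1/2)$ has mass at most $\eta/(2q)$. Scanning $\{0,\dots,r\}$ from the left, choose intervals $I_1,\dots,I_q$, each of mass between $(1-\eta)/q$ and $(1-\eta/2)/q$, and skip one integer after each. This is possible because an interval and its skipped integer have total mass at most $1/q$. Choose integers $Q$ and $D$ with
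\begin{equation}\label{eq:tv}
\frac r{2Q}+\frac{2r}{D+2r}\le\frac\eta{2q}.
\end{equation}
Take a hypergraph with vertex set $V$ from Theorem~\ref{thm:GL}, where $r\epsilon<\eta^{2^r}$. Let $Z=V^r$ with the product weights.

A \emph{tree} of depth zero consists of the empty word. A tree of depth $j$ is a set $\bigcup_{v\in h}\{v\}\times\mathcal T_v$, where $h$ is a hyperedge and each $\mathcal T_v$ is a tree of depth $j-1$. For every $z^*\in Z$ and every tree $\mathcal T$ of depth $r$, we form a sequence by concatenating one excursion for each $z\in\mathcal T$. The excursion first lists the $r$ words
\[
(z_1,\dots,z_j,z^*_{j+1},\dots,z^*_r),\qquad j=0,\dots,r-1,
\]
then lists $z$ exactly $D$ times, and finally lists the same $r$ words in reverse. Consecutive entries differ in at most one coordinate. The length $n=(2Q)^r(D+2r)$ can be made arbitrarily large by increasing $D$. These sequences form $\mathcal P$, and there are polynomially many of them.

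\emph{Yes case.} Let $\psi:V\to\{0,1\}$ be the promised coloring. Draw uniform bits $\omega_1,\dots,\omega_r$ and let $X(z)=\sum_i(\psi(z_i)\oplus\omega_i)$. Set $\chi(z)=j$ if $X(z)\in I_j$, and $\chi(z)=*$ if there is no such $j$. Property (a) holds because $X(z)$ is binomial. Property (c) holds because $X$ changes by at most one between consecutive entries.

For (b), fix $\omega$ and draw a uniform word $z$ of a tree. Given its earlier coordinates, each summand of $X(z)$ equals one with probability within $1/(2Q)$ of $1/2$. Thus $X(z)$ is within total variation distance $r/(2Q)$ of the binomial distribution. For a uniform position of the sequence, the distance is at most the left side of~\eqref{eq:tv}. Each color in $[q]$ therefore has frequency at most $1/q$.

\emph{No case.} Let $A\subseteq Z$ have weight at least $\eta$, and draw $z^*$ and $z$ independently according to the weights. A \emph{mixture} is a word that takes each coordinate from $z^*$ or from $z$. Applying the Cauchy--Schwarz inequality once per coordinate shows that all $2^r$ mixtures lie in $A$ with probability at least $\eta^{2^r}$. Hence, for some $z^*$, the set $A'$ of words $z$ all of whose mixtures lie in $A$ has weight greater than $r\epsilon$.

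Every subset of $V^j$ of weight greater than $j\epsilon$ contains a tree of depth $j$. This is clear for $j=0$. For $j\ge1$, the first coordinates whose sections have weight greater than $(j-1)\epsilon$ form a set of weight greater than $\epsilon$. This set contains a hyperedge, and induction applies to the sections at its vertices. Thus $A'$ contains a tree, and the sequence formed from this tree and $z^*$ lies in $A$.
\end{proof}

\subsection{The Reduction for Total Weighted Completion Time}
Let
\[
R=\max\{8,\,1+\lceil1/s_2\rceil\},\qquad J=4(R+2),\qquad \eta=\frac1{100RS},\qquad\beta=\frac2S .
\]
Given a satisfiability instance, apply Lemma~\ref{lem:walk} with $\eta$ and the color set $[R]\times[J]$. This gives $(Z,w,\mathcal P)$ with sequences of length $n$. Put $L=n-1$, define $T$ and $H$ as in Section~\ref{sec:gadget}, and let
\[
L_0=L-\beta,\qquad \Lambda=\Bigl(1-\frac1R\Bigr)n,\qquad\Delta=\frac\Lambda J,\qquad\alpha=\frac1{S(T-\Lambda)},\qquad W=\alpha\Lambda+L .
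\]
We take $n$ so large that $n\ge R(2J+1)$, $\Delta\ge2/s_2$ and $L_0\ge800S$. Then
\begin{equation}\label{eq:par}
\Delta+\beta\le\frac LJ,\qquad\alpha\Lambda\le\frac RS,\qquad\alpha H\le4R .
\end{equation}
The first inequality follows from $n/R\ge2J+1$, the second from $n/R\ge R$, and the third from the second and $H\le3Sn\le4S\Lambda$.

Apply Lemma~\ref{lem:walk} again to the same satisfiability instance, with parameters $q'$ and $\eta'$. This gives $(Y,w',\mathcal P')$ with sequences of length $M$. We choose $M\ge mSL$ so large that $\xi=mL_0/M\le\beta/q'$. In this subsection, $o(1)$ denotes a quantity that tends to zero as $q'\to\infty$ and $\eta'\to0$, with the earlier constants fixed.

There is a \emph{control coflow} $z$ of weight $\alpha w(z)$ for each $z\in Z$. There is a \emph{filler coflow} $(z,y)$ of weight $w(z)w'(y)$ for each $(z,y)\in Z\times Y$.

Besides gadgets, we use one simpler kind of block. A \emph{bundle of length $t_0$} for a list of $K$ coflows has one input port and one output port. Each entry of the list owns $m$ flows between them, of sizes $s_kt_0/K$ for $k\in[m]$. The total volume is $St_0$, so the makespan is at least $t_0$. Serving the entries in order of deadline, with the $k$-th flow of each on core $k$, meets all deadlines provided that
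\begin{equation}\label{eq:bundle}
\text{for all $t\in[0,t_0)$, at most a fraction $t/t_0$ of the entries have deadline at most $t$.}
\end{equation}

For every $(z_i)_{i\in[n]}\in\mathcal P$ and every choice of $n$ sequences $(y^i_h)_{h\in[M]}\in\mathcal P'$, $i\in[n]$, we create three blocks.
\begin{enumerate}
\item[(B1)] A gadget $G(L,M,0)$. The flows $a_i,b_i,c_i,g_i^0$ belong to $z_i$, and $c_0$ belongs to $z_1$. The $h$-th filler flows of $P_i$ and $P_i'$ belong to $(z_i,y^i_h)$.
\item[(B2)] A bundle of length $\Lambda$ for the list $(z_i)_i$.
\item[(B3)] A bundle of length $L$ for the list $((z_i,y^i_h))_{i,h}$.
\end{enumerate}
For every $z\in Z$ and $(y_h)_h\in\mathcal P'$, we create one more block.
\begin{enumerate}
\item[(B4)] A bundle of length $L_0$ for the list $((z,y_h))_h$.
\end{enumerate}
There are polynomially many blocks, each of constant size. The bundles account for a gap of almost two, and the gadgets supply the excess.

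\begin{lem}\label{lem:no}
In the No case, $\OPT\ge W+0.98/S-o(1)$.
\end{lem}
\begin{proof}
Fix a schedule. Let $\theta_z$ be the least $t$ such that $\{y:C_{(z,y)}\le t\}$ has weight at least $\eta'$. Then $\sum_yw'(y)C_{(z,y)}\ge(1-\eta')\theta_z$. Moreover, some sequence $(y_h)_h\in\mathcal P'$ satisfies $C_{(z,y_h)}\le\theta_z$ for all $h$. By (B4), $\theta_z\ge L_0$ for every $z$.

Each of the three sets
\[
A_1=\{z:\max\{C_z,\theta_z\}<T\},\qquad A_2=\{z:C_z<\Lambda\},\qquad A_3=\{z:\theta_z<L\}
\]
has weight less than $\eta$. Otherwise it contains a sequence of $\mathcal P$. With the sequences of $\mathcal P'$ just found, this gives a block (B1), (B2) or (B3) that finishes before $T$, $\Lambda$ or $L$, respectively. The first is excluded by Lemma~\ref{lem:makespan}, and the others by the volume of a bundle.

Since $\alpha(T-\Lambda)=T-L=1/S$, every $z$ satisfies
\[
\alpha C_z+\theta_z\ge W+\frac1S\one[z\notin A_1]-\alpha\Lambda\,\one[z\in A_2]-\beta\,\one[z\in A_3].
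\]
Averaging over $z$ and using~\eqref{eq:par}, the cost is at least
\[
(1-\eta')\Bigl(W+\frac{1-(R+3)\eta}S\Bigr)\ge W+\frac{0.98}S-o(1).\qedhere
\]
\end{proof}

In the Yes case, draw independent colorings $\chi$ of $Z$ and $\chi'$ of $Y$ from Lemma~\ref{lem:walk}. They define deadlines as follows. If $\chi(z)=(\rho,j)$, let $\tau_z=(j-1)\Delta$ and $D_z=j\Delta$. If $\chi(z)=*$, let $\tau_z=0$ and $D_z=H$. If $\chi'(y)=*$, let $D_{z,y}=H$. Otherwise put $u=\chi'(y)/q'$ and
\begin{equation}\label{eq:deadline}
D_{z,y}=\max\bigl\{\beta,\ uL_0+\beta\,\one[uL>\tau_z]\bigr\}+\xi .
\end{equation}

\begin{lem}\label{lem:feasible}
For every outcome of the two colorings, some schedule meets all these deadlines.
\end{lem}
\begin{proof}
\emph{Signal flows of (B1).} Postpone the signal flows of each control coflow of color $*$. If $\chi(z)=(\rho,j)$, send the signal flows of $z$ at constant rate during $[(j-1)\Delta,j\Delta]$. Use core~1 if $\rho<R$ and core~2 if $\rho=R$. These flows finish by $\Lambda\le L$.

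By (b), during each such interval the hub receives at most $(R-1)n/(RJ)=\Delta$ units on core~1, and at most $\Delta/(R-1)\le s_2\Delta$ units on core~2. At every other port the total signal rate is at most $2/\Delta\le s_2$. Hence these rates are feasible.

\emph{Filler flows of (B1).} Both couplers of stage $i$ satisfy $\lambda(t)\le2$ for all $t$, and $\lambda(t)=0$ for $t\le\tau_{z_i}$. Indeed, if $\chi(z_i)\ne*$, then by (c) all their signal flows that are not postponed use the same core and the same interval. If $\chi(z_i)=*$, then $\tau_{z_i}=0$ and all their signal flows except possibly $c_{i-1}$ are postponed.

Postpone the filler flows with $\chi'(y)=*$, and apply Lemma~\ref{lem:fill} to the others in non-decreasing order of $u$. By (b), a flow with value $u$ has position $h\le uM$, so $(h+m)\sigma\le S(uL_0+\xi)$. As $\lambda\le2=S\beta$, it completes by $uL_0+\beta+\xi$. If $uL\le\tau_{z_i}$, then $\xi\le u\beta$ gives $uL_0+\xi\le\tau_{z_i}$, and the flow already completes by $uL_0+\xi$.

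\emph{Blocks (B2) and (B4).} In (B2), property (b) shows that a fraction at most $\lfloor t/\Delta\rfloor/J\le t/\Lambda$ of the entries have deadline at most $t<\Lambda$. In (B4), an entry with deadline at most $t<L_0$ has $u\le t/L_0$, and by (b) the fraction of such entries is at most $t/L_0$. So~\eqref{eq:bundle} holds in both cases.

\emph{Block (B3).} No deadline is below $\beta$, so let $\beta\le t<L$. Call an index $i$ \emph{early} if $\tau_{z_i}\le t-\beta$, and let $\phi$ be the fraction of early indices. With $j=\lfloor(t-\beta)/\Delta\rfloor+1$, an index that is not early has a color $(\rho,j')$ with $j'>j$. Hence (b) gives $\phi\ge\min\{1,j/J\}$. By~\eqref{eq:par}, $t<j\Delta+\beta\le jL/J$. Therefore $\phi\ge t/L$.

Consider an entry with deadline at most $t$. It has $u\le t/L_0$. If its index $i$ is early, it even has $u\le(t-\beta)/L_0$, because either the indicator in~\eqref{eq:deadline} equals one or $u\le\tau_{z_i}/L$. By (b), the fraction of such entries is at most
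\[
\frac{t-\beta\phi}{L_0}\le\frac{t(1-\beta/L)}{L_0}=\frac tL .
\]
This proves~\eqref{eq:bundle}.
\end{proof}

\begin{lem}\label{lem:yes}
In the Yes case, $2\,\OPT\le W+0.6/S+o(1)$.
\end{lem}
\begin{proof}
By (a) and~\eqref{eq:par},
\begin{equation}\label{eq:cost1}
2\alpha\,\E D_z\le\alpha\Lambda\Bigl(1+\frac1J\Bigr)+2\eta\alpha H\le\alpha\Lambda+\frac R{SJ}+8R\eta .
\end{equation}
The right side of~\eqref{eq:deadline} is non-decreasing in $u$ and at most $H$. In bounding $\E D_{z,y}$, we may therefore take $u$ uniform on $[0,1]$, at an additive cost of $H/q'+\eta'H=o(1)$. By (a), $\E\tau_z\ge\Lambda(J-1)/(2J)-\eta\Lambda$. Since $1-1/R\le\Lambda/L\le1$,
\[
2\Pr[uL>\tau_z]=2-\frac{2\,\E\tau_z}L\le1+\frac1R+\frac1J+2\eta .
\]
Taking the maximum with $\beta$ in~\eqref{eq:deadline} adds at most $\beta^2/L_0$ to the expectation. As $\beta\le2$ and $\xi=o(1)$, we obtain
\begin{equation}\label{eq:cost2}
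2\,\E D_{z,y}\le L+\frac2S\Bigl(\frac1R+\frac1J\Bigr)+4\eta+\frac8{L_0}+o(1).
\end{equation}
By Lemma~\ref{lem:feasible}, $2\,\OPT$ is at most the sum of the right sides of~\eqref{eq:cost1} and~\eqref{eq:cost2}. The claim follows from $(R+2)/J+2/R\le1/2$, $(8R+4)\eta\le0.085/S$ and $8/L_0\le0.01/S$.
\end{proof}

For a sufficiently large constant $q'$ and a sufficiently small constant $\eta'$, Lemmas~\ref{lem:no} and~\ref{lem:yes} give a gap of at least $2(W+0.9/S)/(W+0.7/S)>2$. The number $W$ depends only on the speeds. Together with Lemma~\ref{lem:clone}, this proves the following theorem.

\begin{thm}\label{thm:np}
For every fixed network of $m\ge2$ cores with positive rational speeds, there is a $\delta>0$ such that the minimum total weighted completion time of divisible coflows is $NP$-hard to approximate within $2+\delta$, even with zero release times.
\end{thm}

\section{Explicit Hardness Factors}\label{sec:ug}
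The constant $\delta$ above is very small, because the sequences of Lemma~\ref{lem:walk} are long. The UGC allows us to use a gadget with few stages instead. We first construct a random schedule of the gadget in which every flow has a nearly uniform completion time on $[0,L]$, and then convert it into a reduction.

\subsection{A Random Schedule of the Gadget}
For a random schedule of the gadget that always ends by time $H$, define
\[
\mu=\int_0^H\max_e\Pr[C_e>t]\,dt .
\]
Write $s=s_2$, assume $sL\ge4$, and let
\[
\kappa=\frac2{L(SL-2)},\qquad \Phi(t)=\frac{\lfloor t\rfloor+\min\{2,\lfloor st\rfloor\}}{L+1}.
\]

\begin{lem}\label{lem:random}
The gadget $G(L,M,\ell)$ has a random schedule, always ending by time $H$, with $\mu\le\mu_L+o(1)$ as $M,\ell\to\infty$, where
\[
\mu_L=\frac L2+\frac2L+(L-2)\kappa+\int_2^{2/s}\Bigl(\frac tL-\Phi(t)\Bigr)^+dt\ \le\ \frac L2+\frac4{sL}.
\]
\end{lem}
\begin{proof}
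Each signal flow follows one of two plans. The random choices below are independent.

\emph{Plan A.} Draw one uniform point of $[0,L]$, and let $\tau$ be the maximum of this point and $2$. A flow following this plan is sent at constant rate on core~1 during $[\tau-2,\tau]$. It is complete at time $t\in[2,L]$ with probability $t/L$. The expected fraction of it sent by time $t$ is $\frac12\int_t^{t+2}\Pr[\tau\le x]\,dx\le(t+1)/L$.

\emph{Plan B.} Form $L-1$ consecutive slots of unit volume on core~1 and two on core~2, starting at time zero on each core. Assign these $n$ slots to the $n$ wires by a uniform bijection. A flow following this plan is sent in the slot of its wire. It is complete at time $t<L$ with probability $\Phi(t)$. The expected fraction of it sent by time $t$ is at most $(t+2)/L$.

All flows $a_i,b_i,c_i$ follow Plan A. For each wire $i$, draw a uniform $h_i\in[\ell]$ and call its $h_i$-th coupler the \emph{cut}. The flow $g_i^h$ follows Plan A if $h<h_i$ and Plan B otherwise. The filler flows of the cut are postponed.

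These signal rates are feasible. Each port of a coupler of size two has total rate at most one, on core~1. The hub receives its flows in distinct slots, and every other port has just one signal flow. All signal flows finish by time $L$.

Fix the cuts, and consider a coupler of size $B$ that is not cut. Its leaving and entering rates coincide on each core at all times. Hence $\lambda(L)=B$, and under either plan $\E\lambda(t)\le(Bt+2)/L$. Apply Lemma~\ref{lem:fill} with a uniformly random order. The function $St-\lambda(t)$ is non-decreasing and equals $M\sigma$ at $t=L$. For $t\le L$, a given filler flow is therefore complete at time $t$ with probability at least
\[
\frac{St-\E\lambda(t)}{SL-B}-\frac{m+1}M\ \ge\ \frac tL-\kappa-\frac{m+1}M .
\]
At $t=L$ the left side is $1-o(1)$. A given coupler is cut with probability at most $1/\ell$.

Consequently every flow $e$ satisfies $\Pr[C_e\le L]\ge1-o(1)$ and
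\[
\Pr[C_e\le t]\ge\min\{t/L-\kappa,\ \Phi(t)\}-o(1)\qquad(2\le t<L).
\]
For $2/s\le t<L$ we have $\Phi(t)\ge(t+1)/(L+1)\ge t/L$. Since $H$ does not depend on $M$ or $\ell$, integration gives $\mu\le\mu_L+o(1)$.

Finally, $\Phi(t)\ge(t-1)/(L+1)$ implies $t/L-\Phi(t)\le2/L$, so the integral in $\mu_L$ is at most $4/(sL)-4/L$. Also $SL-2\ge L$, so $(L-2)\kappa\le2/L$. This gives the stated bound on $\mu_L$.
\end{proof}

\subsection{The Reduction for Total Weighted Completion Time}
A unique game consists of a bipartite graph with sides $U$ and $V$, a label set $[p]$, and a permutation $\pi_{vu}$ of $[p]$ for each edge. A labeling satisfies an edge if $\pi_{vu}$ maps the label of $v$ to the label of $u$. We use the following equivalent form of the UGC, due to Khot and Regev~\cite{KR08}. For every $\zeta>0$ there is a $p$ such that it is $NP$-hard to distinguish two cases, for games in which all vertices of $V$ have the same degree.
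\begin{itemize}
\item Yes: some labeling satisfies all edges incident to a set $V'\subseteq V$ with $|V'|\ge(1-\zeta)|V|$.
\item No: no labeling satisfies more than a fraction $\zeta$ of the edges.
\end{itemize}

The \emph{influence} of coordinate $i$ on a function $h$ of independent variables is the expected variance of $h$ given all other coordinates. We need the following case of Mossel's theorem.

\begin{thm}[{\cite[Theorem 1.14]{Mos10}}]\label{thm:mossel}
Let $\Sigma$ be finite, and let $\nu$ be a distribution on $\Sigma^K$ with equal marginals. Suppose that for each partition of the $K$ coordinates into two nonempty parts, the maximal correlation between the parts is less than one. For every $\gamma>0$ there is a $\theta>0$ with the following property. For every $p$, if $h:\Sigma^p\to[0,1]$ has mean at least $\gamma$ and all influences at most $\theta$, then $\E\prod_{e=1}^Kh(x^e)>0$, where the columns $(x^1_i,\dots,x^K_i)$, $i\in[p]$, are independent samples from $\nu$.
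\end{thm}

The next lemma is the argument of Kumar \textit{et al.}~\cite{KMTV}, adapted to deadlines.

\begin{lem}\label{lem:transfer}
Assume the UGC. If a fixed gadget $G(L,M,\ell)$ has a random schedule with value $\mu$ that always ends by time $H$, then divisible coflow scheduling is $NP$-hard to approximate within any constant less than $T/\mu$.
\end{lem}
\begin{proof}
Number the flows of the gadget $1,\dots,K$. Fix a large integer $q$ and a small rational $\epsilon>0$. The distribution function $F(t)=\min_e\Pr[C_e\le t]$ has mean $\mu$. For $j\in[q]$ let $D(j)=\min\{t:F(t)\ge j/q\}\le H$. The average of these numbers is at most $\mu+H/q$.

Let $u_e$ be the quantile of $C_e$ in its own distribution, randomized within atoms so that $u_e$ is uniform on $(0,1)$. Put $X_e=\lceil qu_e\rceil$. Each $X_e$ is uniform on $[q]$, and $C_e\le D(X_e)$ almost surely. Thus, for every vector in the support of $X=(X_e)_e$, some schedule of the gadget meets the deadlines $D(X_e)$.

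Let $\Sigma=[q]\cup\{*\}$. To \emph{erase} a word is to replace each entry by $*$ independently with probability $\epsilon$. Let $\nu$ be the distribution of the erased vector $X$. For any partition of its coordinates, every value of one part can occur together with the all-$*$ value of the other. So functions of the two parts that agree almost surely are constant, and $\nu$ satisfies the hypothesis of Theorem~\ref{thm:mossel}. Let $\theta$ correspond to $\gamma=\epsilon/2$, and take a unique game with $\zeta<\min\{\epsilon,\epsilon^2\theta^2/8\}$.

\emph{Construction.} The coflows are the pairs $(v,x)\in V\times\Sigma^p$. The weight of $(v,x)$ is its probability when $v$ is uniform and $x$ is a uniform word of $[q]^p$ erased twice. Write $(x\circ\pi)_i=x_{\pi(i)}$. For every $u\in U$, all neighbors $v_1,\dots,v_K$ of $u$ (with repetition allowed), and all words $x^1,\dots,x^K$ whose columns lie in the support of $\nu$, create a copy of the gadget. Its flow $e$ belongs to the coflow $(v_e,x^e\circ\pi_{v_eu})$.

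\emph{Yes case.} If $v\in V'$ has label $i$ and $x_i\ne*$, give $(v,x)$ the deadline $D(x_i)$. Give all other coflows the deadline $H$. In a copy created for $u$, the column at the label of $u$ arises by erasure from a vector $X$ in the support above. Flow $e$ has deadline $D(X_e)$ or $H$, so all deadlines can be met. Hence
\[
\OPT\le\mu+H/q+3\epsilon H .
\]

\emph{No case.} Fix a schedule, and let $A$ be the set of coflows that complete before $T$. Suppose that $A$ has weight at least $\epsilon$. Equip $\Sigma^p$ with the distribution of a uniform word of $[q]^p$ erased once. Let $h_v(x)$ be the probability that $(v,x')\in A$, where $x'$ is obtained by erasing $x$.

The influences of $h_v$ sum to at most $1/\epsilon$. To see this, write $h_v=\E_I h_{v,I}$, where $I$ is the set of coordinates kept by the erasure and $h_{v,I}$ is a $\{0,1\}$-valued function of those coordinates. The Efron--Stein component of $h_{v,I}$ on a set $\Gamma$ vanishes unless $\Gamma\subseteq I$. By the Cauchy--Schwarz inequality,
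\[
\sum_\Gamma|\Gamma|\,\|h_v^{=\Gamma}\|_2^2\le\sum_\Gamma|\Gamma|(1-\epsilon)^{|\Gamma|}\,\E_I\|h_{v,I}^{=\Gamma}\|_2^2\le\frac1\epsilon ,
\]
and the left side is the sum of the influences.

For $u\in U$, let $h_u(x)$ be the average of $h_v(x\circ\pi_{vu})$ over the neighbors $v$ of $u$. If $u$ is the endpoint of a uniform edge, then with probability at least $\epsilon/2$ the function $h_u$ has mean at least $\epsilon/2$. By Lemma~\ref{lem:makespan}, no copy of the gadget has all its coflows in $A$. The support of $\nu$ is closed under erasure, so $\E\prod_eh_u(x^e)=0$. By Theorem~\ref{thm:mossel}, each such $u$ has a coordinate $i_u$ of influence greater than $\theta$ on $h_u$. Label $u$ by $i_u$.

Influence is convex. Hence, for at least a fraction $\theta/2$ of the neighbors $v$ of $u$, the coordinate $\pi_{vu}^{-1}(i_u)$ has influence at least $\theta/2$ on $h_v$. Each $v$ has at most $2/(\epsilon\theta)$ coordinates of such influence. Label $v$ by a uniformly random one, if one exists. The expected fraction of satisfied edges is at least $\epsilon^2\theta^2/8>\zeta$, a contradiction. Therefore $A$ has weight less than $\epsilon$, and $\OPT\ge(1-\epsilon)T$.

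Letting $q\to\infty$ and $\epsilon\to0$, and applying Lemma~\ref{lem:clone}, completes the proof.
\end{proof}

It remains to choose $L$ in Lemmas~\ref{lem:random} and~\ref{lem:transfer}.

\begin{thm}\label{thm:ug}
Assume the UGC. For every fixed network of $m\ge2$ cores with positive rational speeds, the minimum total weighted completion time of divisible coflows with zero release times is $NP$-hard to approximate within
\[
2+\frac{s_1s_2}{17S^2}.
\]
For $m=2$, it is $NP$-hard to approximate within $2.02$ if $s_1=s_2$, and within $2.03$ if $s_1=2s_2$.
\end{thm}
\begin{proof}
Normalize $s_1=1$. It suffices to show that $T/\mu_L$ exceeds the stated factor. In general take $L=\lceil16S/s\rceil$, so that $2\mu_L\le L+1/(2S)$. Then
\[
\frac T{\mu_L}\ge\frac{2(SL+1)}{SL+1/2}=2+\frac1{SL+1/2}>2+\frac s{17S^2}.
\]
The last inequality holds because $SL<16S^2/s+S$ and $S+1/2<2S\le S^2/s$.

For speeds $(1,1)$, take $L=24$. Then $T=24.5$ and $\mu_L=12+\frac1{12}+\frac{22}{552}<12.124$, so $T/\mu_L>2.02$.

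For speeds $(1,1/2)$, take $L=20$. On $[2,4)$ we have $\Phi(t)\ge t/21$, so the integral in $\mu_L$ is at most $1/70$. Then $T=62/3$ and $\mu_L\le10+\frac1{10}+\frac{18}{280}+\frac1{70}<10.179$, so $T/\mu_L>2.03$.
\end{proof}

\section{Results and Discussion}\label{sec:results}
This section sets the lower bounds against what can be achieved. The following upper bound is a direct consequence of the single-core stretching technique~\cite{Im19,CKP19}. We include a short proof in continuous time.

\begin{lem}\label{lem:upper}
For every fixed $\epsilon>0$ and arbitrary release times, divisible coflow scheduling has a polynomial-time $(2+\epsilon)S/s_1$-approximation that uses only the fastest core. If individual flows may be split and sent on several cores simultaneously, there is a $(2+\epsilon)$-approximation.
\end{lem}
\begin{proof}
Merge the cores into one core of speed $S$. Its optimum $\OPT'$ is at most $\OPT$. It equals the optimum with splitting, since each flow can be split in proportion to the speeds.

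Choose a grid $0=t_0<t_1<\cdots$ that contains the release times and reaches $\max_fr_f+\sum_ed_e/S$, with $t_1\le\min_ed_e/S$ and $t_{j+1}\le(1+\epsilon/2)t_j$ for $j\ge1$. Let $x_{ej}$ be the volume of flow $e$ sent in $(t_{j-1},t_j]$. Minimize $\sum_fw_f\bar C_f$ subject to the demands, the release times, the port capacities, and $\bar C_f\ge\sum_jt_jx_{ej}/d_e$ for all $e\in f$. This linear program has value at most $(1+\epsilon/2)\OPT'$.

Let $x_e(t)$ be the piecewise constant rates of an optimal solution, and define
\[
y_e(t)=\frac2{t^2}\int_0^tt'x_e(t')\,dt' .
\]
The vector $y(t)$ is an average of earlier rate vectors, so it respects the capacities and the release times. For $e\in f$ and $D=2\bar C_f$,
\[
\int_0^Dy_e(t)\,dt=2\int_0^Dx_e(t)\Bigl(1-\frac tD\Bigr)dt\ge2d_e\Bigl(1-\frac{\bar C_f}D\Bigr)=d_e .
\]
Thus the deadlines $2\bar C_f$ are feasible on the merged core. A second linear program, on the intervals between release times and deadlines, finds a schedule that meets them. Its cost is at most $(2+\epsilon)\OPT'$. Stretching time by $S/s_1$ turns it into a schedule on core~1.
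\end{proof}

Let $\rho^*$ be the infimum of the ratios of deterministic polynomial-time algorithms for a fixed network. Since $S\le ms_1$ and $S-s_1\le(m-1)s_2$, Theorem~\ref{thm:ug} and Lemma~\ref{lem:upper} give the following corollary.

\begin{cor}\label{cor:order}
Assume the UGC and $P\ne NP$. For $m\ge2$ cores with positive rational speeds, with or without release times,
\[
\frac1{17m^2}\cdot\frac{s_2}{s_1}\ \le\ \rho^*-2\ \le\ 2(m-1)\cdot\frac{s_2}{s_1}.
\]
\end{cor}

For a fixed number of cores, an algorithm that ignores all but the fastest core therefore exceeds the ratio two by an amount of the optimal order. Table~\ref{tab:bounds} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Network & Earlier lower bound & This paper & Lemma~\ref{lem:upper}\\
\hline
One core & $2$ & -- & $2$\\
Any $m\ge2$ cores & $2$ & $2+\delta$ & $2S/s_1$\\
Any $m\ge2$ cores (UGC) & $2$ & $2+s_1s_2/(17S^2)$ & $2S/s_1$\\
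Speeds $(1,s)$, $s\le1$ (UGC) & $2$ & $2+s/68$ & $2+2s$\\
Speeds $(2,1)$ (UGC) & $2$ & $2.03$ & $3$\\
\hline
\end{tabular}
\caption{Bounds on $\rho^*$. The lower bounds assume $P\ne NP$. The last column is an upper bound, and better ones are known when $S/s_1$ is large.}
\label{tab:bounds}
\end{table}

Theorem~\ref{thm:np} also shows that the deterministic ratio $2+\epsilon$ for zero release times, stated in~\cite[Theorem 5.2]{Chen23b}, cannot hold for all $\epsilon>0$ unless $P=NP$. That analysis identifies the expected completion time of a coflow with the largest expected completion time of its flows, but the former can be larger. Our results do not exclude the ratio $3+\epsilon$ stated there for arbitrary release times.

\section{Concluding Remarks}\label{sec:conclusion}
Unless $P=NP$, the approximation ratio of~\cite{Chen22} for divisible coflows cannot be brought arbitrarily close to two on any fixed network with at least two cores of rational speeds. The obstacle is that each flow must stay on one core, since the ratio $2+\epsilon$ returns when flows may be split. Under the UGC, and for a fixed number of cores, we have determined the excess over two up to constant factors.

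The exact threshold remains open, even for two cores. Our lower bound also tends to two as the number of identical cores grows, and we do not know whether the threshold does the same.

\end{document}
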